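# Tight Regret Bounds for Linear Contextual Bandits with Action Sets of Any Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of linear contextual bandits with obliviously changing action sets is understood at two extremes. It is about $\sqrt{dT\log N\log T}$ for sets of $N$ points and about $d\sqrt{T\log T}$ for unrestricted infinite sets. We determine it for every prescribed shape of the action sets. Suppose that each action set is an affine image of a compact set $K$, that $d\ge2$, and that $T\gtrsim d^4$. We prove that every policy has worst-case regret $\Omega(\sqrt{\kappa\,dT\log T})$, where $\kappa$ is an explicit Gaussian functional measuring how well an affine image of $K$ can fill a paraboloid. One policy, which is not told $K$, matches this bound up to a universal constant, even if the shape changes every period. For example, $\kappa\asymp\min\{d,s\log(k+1)\}$ for degree-$k$ polynomial features of $s$ continuous decisions, and $\kappa\asymp_p d^{2-2/p}$ for the $\ell_p$ ball with $1<p\le2$.

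## 1 Introduction

In a linear contextual bandit, a player acts for $T$ periods. In period $t$ it sees a nonempty closed subset $D_t$ of the Euclidean unit ball $B\subset\mathbb R^d$, picks $x_t\in D_t$, and observes
$$r_t=\langle x_t,\theta\rangle+\xi_t .$$
The vector $\theta\in B$ is unknown, and the $\xi_t$ are independent, centered and sub-Gaussian with variance proxy 1. The regret is
$$R_T=\sum_{t=1}^T\max_{x\in D_t}\langle x-x_t,\theta\rangle .$$

Li, Wang, Chen and Zhou (2021) showed that the optimal worst-case regret is $d\sqrt{T\log T}$ up to iterated logarithms. Their bound is the same for all infinite action sets, although a curve of feature vectors should be easier than a ball. We ask for which action sets the bound can be improved, and by how much. The answer is a lower bound that is sharp for every shape.

### 1.1 Definition of shapes and their parabolic dimension

A policy chooses $x_t$, possibly at random, from $D_1,\dots,D_t$ and the earlier actions and rewards. The sets $D_t$ are fixed before the interaction, so the adversary is oblivious. We write $\|\cdot\|$ for the Euclidean norm and $g$ for a standard Gaussian vector in $\mathbb R^d$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

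A *shape* is a nonempty compact set $K\subset\mathbb R^m$, for any $m$. An action set *has shape $K$* if it equals $A(K)$ for an affine map $A:\mathbb R^m\to\mathbb R^d$, not necessarily injective. One may think of $K$ as a decision set and of $A$ as a context. Given shapes $K_1,\dots,K_T$, let
$$\mathfrak R(K_1,\dots,K_T)=\inf_{\text{policies}}\ \sup\ \mathbb E[R_T].$$
The supremum is over $\theta\in B$, the noise laws, and all $D_t\subseteq B$ of shape $K_t$. The policy may depend on the shapes.

A pair of affine maps $z:\mathbb R^m\to\mathbb R^d$ and $\ell:\mathbb R^m\to\mathbb R$ is *$\gamma$-admissible* for $K$ if
$$\|z(a)\|^2\le \ell(a)\quad\text{for all }a\in K,\qquad\text{and}\qquad \max_K\ell-\min_K\ell\le\gamma .$$
Thus $(z,\ell)$ places $K$ inside a solid paraboloid, within a horizontal slab of thickness $\gamma$. The *parabolic dimension* of $K$ at scale $\gamma$ is
$$\kappa_\gamma(K)=\sup_{(z,\ell)\ \gamma\text{-admissible}}\ \mathbb E\max_{a\in K}\big\{2\langle z(a),g\rangle-\ell(a)\big\}. \tag{1}$$
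We call the expectation in (1) the *value* of the pair. Over the whole paraboloid the maximum would be $\|g\|^2$, which has mean $d$.

### 1.2 Existing work and our results

**Table 1.** Regret in units of $\sqrt{dT\log T}$. The middle column lists consequences of the general results cited below, omitting iterated logarithms. Every entry is capped at $\sqrt d$. Constants in the last row depend on $p$.

| Shape | Earlier upper bound | Minimax rate (this paper) |
|---|---|---|
| $N$ arbitrary points | $\sqrt{\log N}$ | $\sqrt{\log N}$ |
| degree-$k$ features of $s$ variables | $\sqrt{s\log(skT)}$, by a net | $\sqrt{s\log(k+1)}$ |
| rank-one $k\times k$ matrices | $\sqrt{k\log T}$, by a net | $\sqrt k$ |
| $\ell_p^m$ ball, $1<p\le2$, $m\le d$ | $\sqrt m$ | $m^{1-1/p}$ |

Building on the layered algorithms of Auer (2002) and Chu et al. (2011), Li, Wang and Zhou (2019) found the rate for $N$ points up to iterated logarithms. Li et al. (2021) treated arbitrary infinite sets, and observed that passing to a net loses logarithmic factors.

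Later methods reach $O(d\sqrt{T\log T})$ without iterated logarithms, and $O(\sqrt{mdT\log T})$ for $m$-dimensional action sets (Foster et al., 2020; Zhang, 2022). Hamidi and Bayati (2021) prove the former rate for Bayesian regret. All these bounds see only the cardinality or the linear dimension of the action sets.

Finer geometry has been used for a *fixed* action set. The closest work is by Wagenmaker, Katz-Samuels and Jamieson (2021), whose upper bounds involve Gaussian widths of sets of near-optimal arms. Zhang, Hadiji and Combes (2025) determine the minimax regret on fixed ellipsoids. To our knowledge, matching bounds for general shapes of changing action sets were not known.

**Theorem 1 (Informal).** *For action sets of shape $K$, the minimax regret is of order $\sqrt{\kappa_\gamma(K)\,dT\log T}$, at a scale $\gamma$ given by a fixed-point equation. One policy attains this rate for all shapes.*

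Obliviousness is needed. For adaptively chosen sets of $d$ points, Jin (2026) proves a lower bound of order $d^{3/4}\sqrt T$.

### 1.3 Proof techniques

**A hard instance from any admissible pair.** We turn $z$ into the informative part of an action and $\ell$ into a known cost. The constraint $\|z\|^2\le\ell$ then makes the player pay for all information. A fresh Gaussian matrix in each period makes partial knowledge of $\theta$ useful only through the norm of the posterior mean. This replaces the product structure of the usual lower bounds. The factor $\sqrt{\log T}$ comes from exposing $\theta$ one digit at a time, an idea of Li et al. (2019).

**Layers without elimination.** We keep the independent layers of Auer (2002), together with the varying confidence levels and expected-overshoot analysis of Li et al. (2019, 2021). Those algorithms discard actions that look bad. Ours keeps them, because bad actions can be valuable sources of information. It explores an action when its squared uncertainty is large relative to its estimated gap. This trade-off is inspired by Russo and Van Roy (2014) and Wagenmaker et al. (2021). When no action is worth exploring, the uncertainties and gaps form an admissible pair, so (1) controls the estimation error.

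The form of (1) is related to offset complexities (Liang, Rakhlin and Sridharan, 2015) and to the decision-estimation coefficient (Foster et al., 2021).

## 2 Algorithm design and main results

Let $C=(80c_0)^2$, where $c_0$ is the universal constant of Fact A.1. In period $t$, let $Z_t$ be the smallest integer $\zeta\ge1$ such that
$$4^\zeta d\ln T\ \ge\ \sum_{s\le t}\kappa_{2^\zeta}(D_s).$$
For $1\le\zeta\le Z_t+1$, put
$$\hat\kappa_t=\kappa_{2^{Z_t}}(D_t),\qquad \beta_{\zeta,t}=\hat\kappa_t+Z_t-\zeta+3,\qquad \epsilon_{\zeta,t}=2^{-\zeta}\beta_{\zeta,t}.$$
These numbers depend only on the action sets.

> **Algorithm 1 (SupLinGap).** Start with $\Lambda_\zeta=I$ and $\lambda_\zeta=0$ for all $\zeta\ge1$. In period $t$:
>
> 1. Observe $D_t$ and set $h_0\equiv0$.
> 2. For $\zeta=1,\dots,Z_t$:
>    - Let $x\in D_t$ maximize $C2^\zeta x^\top\Lambda_\zeta^{-1}x-h_{\zeta-1}(x)$.
>    - If the maximum exceeds $\epsilon_{\zeta,t}$, play $x_t=x$, add $x_tx_t^\top$ to $\Lambda_\zeta$ and $r_tx_t$ to $\lambda_\zeta$, and end the period. The period is *stored* in layer $\zeta$.
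>    - Otherwise the period *passes* layer $\zeta$. Set $\hat\theta_\zeta=\Lambda_\zeta^{-1}\lambda_\zeta$ and $h_\zeta(x)=\max_{y\in D_t}\langle y-x,\hat\theta_\zeta\rangle$. If $\max_{D_t}h_\zeta>4$, reset $h_\zeta\equiv0$.
> 3. If all layers are passed, play an $x_t\in D_t$ with $h_{Z_t}(x_t)=0$ and store nothing.
>
> Ties are broken lexicographically.

We make no claim about computational efficiency.

The *critical scale* of shapes $K_1,\dots,K_T$ is
$$\gamma_*=\min\Big\{\gamma\ge1:\ \gamma^2d\ln T\ge\sum_{t=1}^T\kappa_\gamma(K_t)\Big\}.$$

**Theorem 2 (Lower bound).** *There are universal constants $c,T_0>0$ with the following property. Let $d\ge2$ and $T\ge\max\{d^4,T_0\}$, and let $K_1,\dots,K_T$ be shapes with at least two points each. Then, already for standard Gaussian noise,*
$$\mathfrak R(K_1,\dots,K_T)\ \ge\ c\,\gamma_*d\ln T\ =\ c\sqrt{d\ln T\sum_{t=1}^T\kappa_{\gamma_*}(K_t)} .$$

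**Theorem 3 (Upper bound).** *Let $d\ge1$ and $T\ge2$. For all $\theta\in B$, all shapes $K_1,\dots,K_T$, and all $D_t\subseteq B$ of shape $K_t$, Algorithm 1 satisfies $\mathbb E[R_T]\lesssim\gamma_*d\ln T$.*

The next proposition, proved in Appendix B, evaluates the parabolic dimension in several cases.

**Proposition 4.** *The following hold for all $d\ge2$ and $\gamma\ge1$.*

- **(a)** *If $K$ is the vertex set of a simplex with $N\ge2$ vertices, then $\kappa_\gamma(K)\asymp\min\{d,\ln N\}$.*
- **(b)** *Let $K$ be the image of $[-1,1]^s$ under the vector of all monomials of total degree at most $k$, where $s,k\ge1$. Then $\kappa_\gamma(K)\asymp\min\{d,s\ln(k+1)\}$.*
- **(c)** *If $K=\{uv^\top:u,v\in\mathbb R^k,\ \|u\|,\|v\|\le1\}$, then $\kappa_\gamma(K)\asymp\min\{d,k\}$.*
- **(d)** *Let $K$ be the unit ball of $\ell_p^m$, with $m\le d$, $1<p\le2$ and $1/p+1/q=1$. Then $\frac2\pi m^{2/q}\le\kappa_\gamma(K)\le2q^2m^{2/q}$.*
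- **(e)** *For $1<p\le2$, every sufficiently small cap of the $\ell_p^d$ ball in direction $(1,\dots,1)$ has $\kappa_\gamma\asymp d$.*
- **(f)** *Let $K=(\delta B\times\{0\})\cup\{(\pm e_i,1):i\le d\}$, with $0<\delta\le d^{-1/2}$. Then $\kappa_\gamma(K)\asymp\ln d+\min\{d,\delta\sqrt{d\gamma}\}$.*

In the range of Theorem 2, these results have three consequences.

i. The rate $d\sqrt{T\log T}$ of Li et al. (2021) can be improved for a shape $K$ by a factor of order $\sqrt{d/\kappa_{\gamma_*}(K)}$, and by no more. Parts (a)–(d) give Table 1.

ii. Deleting actions can make the problem polynomially harder. By (d) and (e), the $\ell_p^d$ ball has regret of order $d^{3/2-1/p}\sqrt{T\log T}$, while a small cap of it has regret of order $d\sqrt{T\log T}$. Hence no complexity measure that is monotone under inclusion can characterize the regret.

iii. The scale $\gamma$ cannot be dropped. For the shape in (f), solving for $\gamma_*$ gives
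$$\mathfrak R\asymp\sqrt{dT\ln d\ln T}+\min\big\{d\sqrt{T\ln T},\ (\delta dT)^{2/3}(\ln T)^{1/3}\big\}.$$

Both proofs use the following properties. Write $w(S)=\mathbb E\sup_{x\in S}\langle x,g\rangle$ for the Gaussian width.

**Lemma 5.** *Let $K$ be a shape, $\gamma>0$ and $\lambda\ge1$.*

1. *$\kappa_\gamma(A(K))\le\kappa_\gamma(K)$ for every affine map $A$.*
2. *$0\le\kappa_\gamma(K)\le d$ and $\kappa_\gamma(K)\le\kappa_{\lambda\gamma}(K)\le\sqrt\lambda\,\kappa_\gamma(K)$.*
3. *If $z$ is affine and $z(K)\subseteq B$, then $\kappa_\gamma(K)\ge w(z(K))^2$. In particular, $\kappa_\gamma(K)\ge2/\pi$ when $|K|\ge2$.*

*Proof.* For part 1, compose an admissible pair with $A$.

For part 2, the zero pair has value 0, and every admissible pair satisfies $2\langle z,g\rangle-\ell\le\|g\|^2$. Monotonicity is clear. If $(z,\ell)$ is $\lambda\gamma$-admissible, then $(z/\sqrt\lambda,\ell/\lambda)$ is $\gamma$-admissible. Since $\ell\ge0$, its value is at least $\lambda^{-1/2}$ times that of $(z,\ell)$.

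For part 3, put $w=w(z(K))$. The pair $(wz,w^2)$ is admissible and has value $w^2$. If $|K|\ge2$, take $z=fe_1$, where $f$ is affine with minimum $-1$ and maximum $1$ on $K$. ∎

By part 2, the function $\gamma^{-2}\sum_t\kappa_\gamma(K_t)$ is continuous and nonincreasing, and it tends to zero. So $\gamma_*$ exists, its defining inequality holds for all $\gamma\ge\gamma_*$, and equality holds at $\gamma_*$ whenever $\gamma_*>1$.

## 3 Proof of Theorem 2

Write $\gamma=\gamma_*$, $\kappa_t=\kappa_\gamma(K_t)\in[2/\pi,d]$ and $S=\sum_t\kappa_t$. Set
$$n=d-1,\qquad J=\lfloor\log_9(\gamma/d)\rfloor,\qquad \tau=10^{-4}/\gamma .$$
Since $\gamma^2d\ln T\ge2T/\pi$ and $d\le T^{1/4}$, we have $(\gamma/d)^2\ge2T^{1/4}/(\pi\ln T)$. As $8\ln9<20$, a large enough $T_0$ ensures
$$J\ge\tfrac1{20}\ln T\ge1,\qquad \gamma\ge9d,\qquad S=\gamma^2d\ln T. \tag{2}$$

### 3.1 Random embeddings of the shapes

Choose a $\gamma$-admissible pair $(z_t,\ell_t)$ for $K_t$ with value at least $\frac34\kappa_t$. Define
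$$F_t(v)=\max_{a\in K_t}\{2\langle z_t(a),v\rangle-\ell_t(a)\},\qquad \psi_t(\rho)=\mathbb E F_t(\rho g).$$
Let $G_1,\dots,G_T$ be independent $n\times d$ matrices with independent $N(0,1/n)$ entries, and let $M_t=G_t\mathbf 1\{\|G_t\|_{\rm op}\le9\}$.

**Lemma 6.** *We have $\ell_t\le2\gamma$ on $K_t$. Moreover, for fixed $v\in\mathbb R^n$ and $\rho=\|v\|/\sqrt n$,*
$$\mathbb EF_t(M_t^\top v)\le\kappa_t\big(\tfrac14+\rho^2\big), \tag{3}$$
$$\mathbb EF_t(M_t^\top v)\ge\kappa_t/2\qquad\text{if }1\le\rho\le3. \tag{4}$$

*Proof.* Drop the index $t$. The function $\psi$ is even and convex, hence nondecreasing on $[0,\infty)$. Also $\psi(0)=-\min_K\ell\le0$, so $\psi(\rho)\le\rho\kappa$ on $[0,1]$. For $\rho\ge1$, the pair $(z/\rho,\ell/\rho^2)$ is $\gamma$-admissible and has value $\psi(\rho)/\rho^2$, so $\psi(\rho)\le\rho^2\kappa$. In both cases $\psi(\rho)\le\kappa(\frac14+\rho^2)$.

Convexity also gives $0\le2\psi(1)\le\psi(0)+\psi(2)\le-\min_K\ell+4\kappa$. Hence $\min_K\ell\le4d$, and $\ell\le4d+\gamma\le2\gamma$ on $K$.

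The vector $G^\top v$ has the law of $\rho g$. With $\mathcal E=\{\|G\|_{\rm op}>9\}$, this gives
$$\psi(\rho)-\mathbb EF(M^\top v)=\mathbb E\big[\mathbf 1_{\mathcal E}\,(F(G^\top v)-F(0))\big]. \tag{5}$$
The right side is nonnegative because $F$ is convex and $\mathcal E$ is invariant under $G\mapsto-G$. This proves (3).

Now let $1\le\rho\le3$. We have $F(G^\top v)-F(0)\le\|G^\top v\|^2+4d$. The $L^2$ norm of this upper bound is at most $9\sqrt{d(d+2)}+4d\le34n$. By Fact A.3, $\Pr[\mathcal E]\le e^{-18n}$. Cauchy–Schwarz therefore bounds (5) by $34ne^{-9n}<0.01$. Hence $\mathbb EF(M^\top v)\ge\frac34\kappa-0.01\ge\kappa/2$. ∎

### 3.2 The hard instance

**Stages.** Assign period $t$ to stage $j=\lceil(J/S)\sum_{s\le t}\kappa_s\rceil$. The stages $I_1,\dots,I_J$ are consecutive intervals. Since $\kappa_t\le d\le S/J$,
$$\sum_{t\in I_j}\kappa_t\le2S/J. \tag{6}$$

**The parameter.** Draw $\sigma_1,\dots,\sigma_J$ uniformly from $\{\pm1\}^n$, independently of each other and of the matrices. Put
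$$\vartheta=\sum_{i=1}^J3^{-i}\sigma_i,\qquad p_j=\sum_{i<j}3^{-i}\sigma_i,\qquad\eta_j=3^j(\vartheta-p_j),\qquad\theta=\Big(\frac{\vartheta}{\sqrt n},\frac12\Big).$$
Then $\theta\in B$ and $\|p_j\|\le\sqrt n/2$. The coordinates of $\eta_j$ are independent and symmetric, with absolute values in $[\frac12,\frac32]$. Moreover, $\eta_j$ is independent of $\sigma_1,\dots,\sigma_{j-1}$.

**The action sets.** For $t\in I_j$, let $D_t=A_t(K_t)$, where
$$A_t(a)=\tau\Big(4\cdot3^j\sqrt n\,M_tz_t(a),\ \ -2\ell_t(a)-8\cdot3^j\langle M_tz_t(a),p_j\rangle\Big).$$
This map is affine. By Lemma 6, $\|M_tz_t(a)\|\le9\sqrt{2\gamma}$ on $K_t$. Since $3^J\le\sqrt{\gamma/d}$,
$$\|A_t(a)\|\le\tau\big(72\cdot3^J\sqrt{2n\gamma}+4\gamma\big)\le106\,\tau\gamma<1 .$$
So $D_t\subseteq B$. The mean rewards are
$$\langle A_t(a),\theta\rangle=\tau\big(4\langle M_tz_t(a),\eta_j\rangle-\ell_t(a)\big). \tag{7}$$

The noise is standard Gaussian. The parameter and all action sets are drawn before the interaction. It therefore suffices to bound the regret of an arbitrary policy on average over this draw.

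### 3.3 The cost of information, and putting everything together

The following estimate uses the coordinate-flipping argument familiar from Assouad's lemma.

**Lemma 7.** *Let $\eta\in\mathbb R^n$ have independent symmetric coordinates bounded by $3/2$, and let $\omega$ be independent of $\eta$. Suppose $r_s=c_s+\langle v_s,\eta\rangle+\xi_s$, where $(c_s,v_s)$ is a bounded function of $(\omega,r_1,\dots,r_{s-1})$ and $\xi_s$ is fresh standard Gaussian noise. Then*
$$\mathbb E\big\|\mathbb E[\eta\mid\omega,r_1,\dots,r_{t-1}]\big\|^2\le(3/2)^4\sum_{s<t}\mathbb E\|v_s\|^2 .$$

*Proof.* Fix a coordinate $i$. Revealing the other coordinates and $\alpha=|\eta_i|$ can only increase the second moment of the posterior mean of $\eta_i$. Condition on them, and let $P_\pm$ be the laws of the data under $\eta_i=\pm\alpha$, with densities $f_\pm$. The conditional second moment of the posterior mean is
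$$\frac{\alpha^2}2\int\frac{(f_+-f_-)^2}{f_++f_-}\ \le\ \frac{\alpha^2}4\big(\mathrm{KL}(P_+\|P_-)+\mathrm{KL}(P_-\|P_+)\big),$$
where we used $2(a-b)^2/(a+b)\le(a-b)\ln(a/b)$. By the chain rule,
$$\mathrm{KL}(P_\pm\|P_\mp)=2\alpha^2\sum_{s<t}\mathbb E_\pm v_{s,i}^2.$$
So the bound equals $\alpha^4$ times the conditional expectation of $\sum_{s<t}v_{s,i}^2$. Take expectations and sum over $i$. ∎

If the policy plays $x_t=A_t(a)$, write $y_t=M_tz_t(a)$ and $L_t=\ell_t(a)$. Both are determined by $x_t$ and $p_j$, and admissibility gives $\|y_t\|^2\le81L_t$. Let $Q_i=\sum_{t\in I_i}\mathbb EL_t\ge0$.

Fix $t\in I_j$. Let $\omega$ consist of the policy's random seed, the digits $\sigma_1,\dots,\sigma_{j-1}$, and the matrices $M_1,\dots,M_{t-1}$. Put
$$\bar\eta_t=\mathbb E[\eta_j\mid\omega,r_1,\dots,r_{t-1}].$$
For $i\le j$ we have $\eta_i=3^i(p_j-p_i)+3^{i-j}\eta_j$. By (7), Lemma 7 applies to $\eta_j$ with $v_s=4\tau3^{i-j}y_s$ for $s\in I_i$. It yields
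$$\mathbb E\|\bar\eta_t\|^2\le3^8\tau^2\sum_{i\le j}9^{i-j}Q_i. \tag{8}$$

By (7), the best mean reward in period $t$ is $\tau F_t(2M_t^\top\eta_j)$. Since $2\|\eta_j\|/\sqrt n\in[1,3]$, inequality (4) shows that its expectation is at least $\tau\kappa_t/2$.

Next consider the policy's reward. The action $x_t$ is a function of $\omega$, the past rewards and $M_t$. The matrix $M_t$ is independent of $(\omega,r_1,\dots,r_{t-1},\eta_j)$. Hence, by the definition of $F_t$ and then (3),
$$
\begin{aligned}
\tau^{-1}\mathbb E\langle x_t,\theta\rangle
&=\tfrac12\mathbb E\big[8\langle y_t,\bar\eta_t\rangle-L_t\big]-\tfrac12\mathbb EL_t\\
&\le\tfrac12\mathbb EF_t(4M_t^\top\bar\eta_t)-\tfrac12\mathbb EL_t\\
&\le\frac{\kappa_t}8+\frac{8\kappa_t}{n}\mathbb E\|\bar\eta_t\|^2-\tfrac12\mathbb EL_t .
\end{aligned}
$$
Subtract this from the optimal reward and sum over $t$. Using (6), (8) and $\sum_{j\ge i}9^{i-j}\le9/8$, we obtain
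$$\tau^{-1}\mathbb E[R_T]\ \ge\ \frac38S+\Big(\frac12-18\cdot3^8\,\frac{\tau^2S}{nJ}\Big)\sum_{i=1}^JQ_i .$$
By (2), $\tau^2S/(nJ)\le40\cdot10^{-8}$, so the parenthesis is positive. Therefore
$$\mathbb E[R_T]\ge\tfrac38\tau S=\tfrac38\cdot10^{-4}\,\gamma_*d\ln T.$$
The equality in Theorem 2 follows from (2). ∎

## 4 Proof of Theorem 3

### 4.1 A confidence region weighted by the gaps

We first upgrade the expectation in (1) to an exponential moment under sub-Gaussian noise.

**Lemma 8.** *Let $(z,\ell)$ be $\gamma$-admissible for $D$. Let $X\in\mathbb R^d$ be a centered random vector such that $\langle v,X\rangle$ has variance proxy 1 for every unit vector $v$. Then*
$$\mathbb E\exp\Big(\max_{x\in D}\big\{2|\langle z(x),X\rangle|/c_0-5\ell(x)\big\}\Big)\le2e^{\kappa_\gamma(D)} .$$

*Proof.* Let $f(v)=\max_D\{2\langle z,v\rangle-\ell\}$ and $H(u)=\max_D\{2\langle z,u\rangle-5\ell\}$. By admissibility,
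$$H(u)-f(v)\le\max_D\big\{2\langle z,u-v\rangle-4\|z\|^2\big\}\le\|u-v\|^2/4 .$$
Fact A.2 and Jensen's inequality give $\mathbb Ee^{H(g)}\le e^{\mathbb Ef(g)}\le e^{\kappa_\gamma(D)}$. Since $e^H$ is convex, Fact A.1 gives the same bound for $\mathbb Ee^{H(X/c_0)}$ and for $\mathbb Ee^{H(-X/c_0)}$. Add the two bounds. ∎

To justify conditioning, we realize the noise through an independent array $(\xi_{\zeta,s})$, where $\xi_{\zeta,s}$ has the law of $\xi_s$. A period $s$ stored in layer $\zeta$ uses $\xi_{\zeta,s}$. The layer is chosen before the reward is seen, so the law of the run is unchanged.

Let $\mathcal G_\zeta$ be generated by all $\xi_{\zeta',s}$ with $\zeta'<\zeta$. The decision at layer $\zeta$ uses only $h_{\zeta-1}$, the matrix $\Lambda_\zeta$, and deterministic quantities. Induction on $\zeta$ and then on $t$ shows that the following are $\mathcal G_\zeta$-measurable:

- the periods that reach layer $\zeta$, and their functions $h_{\zeta-1}$;
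- the periods that pass layer $\zeta$;
- the periods and actions stored in layer $\zeta$.

In the next two lemmas we fix $t$ and omit it from the notation.

**Lemma 9.** *For each $\zeta\le Z$ there is a random variable $Y_\zeta\ge0$ with $\mathbb EY_\zeta\le4^{\zeta-Z}$ such that, whenever the period passes layer $\zeta$,*
$$|\langle x,\hat\theta_\zeta-\theta\rangle|\le\tfrac1{16}\big(h_{\zeta-1}(x)+\epsilon_\zeta+2^{-\zeta}Y_\zeta\big)\qquad\text{for all }x\in D .$$

*Proof.* Condition on $\mathcal G_\zeta$. If the period does not pass layer $\zeta$, put $Y_\zeta=0$. Otherwise define
$$z(x)=\sqrt C\,2^\zeta\Lambda_\zeta^{-1/2}x,\qquad\ell(x)=2^\zeta h_{\zeta-1}(x)+\beta_\zeta .$$
Passing the layer means exactly that $\|z\|^2\le\ell$ on $D$. The function $h_{\zeta-1}$ is affine and takes values in $[0,4]$ on $D$. So $(z,\ell)$ is $4\cdot2^Z$-admissible, and $\kappa_{4\cdot2^Z}(D)\le2\hat\kappa$ by Lemma 5.

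The ridge estimator satisfies $\hat\theta_\zeta-\theta=\Lambda_\zeta^{-1/2}(X+b)$, where
$$X=\Lambda_\zeta^{-1/2}\sum_s\xi_{\zeta,s}x_s,\qquad b=-\Lambda_\zeta^{-1/2}\theta,$$
and the sum is over earlier periods stored in layer $\zeta$. We have $\|b\|\le1$. Since $\sum_sx_sx_s^\top\preceq\Lambda_\zeta$, the vector $X$ satisfies the hypothesis of Lemma 8 conditionally on $\mathcal G_\zeta$. Put
$$Y_\zeta=\Big(\max_D\big\{2|\langle z,X\rangle|/c_0-5\ell\big\}-2\beta_\zeta\Big)_+ .$$
As $u_+\le e^u$, Lemma 8 gives $\mathbb EY_\zeta\le2e^{2\hat\kappa-2\beta_\zeta}\le4^{\zeta-Z}$.

On $D$ we have $\ell\ge\beta_\zeta\ge1$. Hence $|\langle z,X\rangle|\le\frac{c_0}2(7\ell+Y_\zeta)$ and $|\langle z,b\rangle|\le\sqrt\ell\le\ell$. Together these give $|\langle z,X+b\rangle|\le5c_0(\ell+Y_\zeta)$. Divide by $\sqrt C\,2^\zeta=80c_02^\zeta$. ∎

### 4.2 Regret in a single period

Let $\Delta(x)=\max_{y\in D}\langle y-x,\theta\rangle\in[0,2]$ be the true gap, and let $V=\sum_{\zeta\le Z}2^{-\zeta}Y_\zeta$. Lemma 9 gives $\mathbb EV\le2^{1-Z}$.

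**Lemma 10.** *If $\zeta=0$, or if the period passes layer $\zeta$, then*
$$|h_\zeta(x)-\Delta(x)|\le\tfrac14\Delta(x)+\epsilon_{\zeta+1}+V\qquad\text{for all }x\in D. \tag{9}$$

*Proof.* The zero function satisfies (9) whenever $\epsilon_{\zeta+1}+V\ge3/2$. Since $\epsilon_1\ge3/2$, this settles $\zeta=0$.

Suppose (9) holds for $\zeta-1$, and write $e(x)=\langle x,\hat\theta_\zeta-\theta\rangle$. Lemma 9 and the inequality $\epsilon_\zeta\le3\epsilon_{\zeta+1}$ give
$$|e(x)|\le\tfrac1{16}\big(\tfrac54\Delta(x)+2\epsilon_\zeta+2V\big)\le\tfrac14\Delta(x)+\tfrac12(\epsilon_{\zeta+1}+V).$$
Before any reset,
$$h_\zeta(x)-\Delta(x)=\max_{y\in D}\{e(y)-\Delta(y)\}-e(x).$$
The maximum is at most $\frac12(\epsilon_{\zeta+1}+V)$. Taking $y$ optimal shows that it is at least the negative of this number. This proves (9) before the reset.

If a reset occurs, then $4<\frac54\cdot2+\epsilon_{\zeta+1}+V$. So $\epsilon_{\zeta+1}+V>3/2$, and the zero function also satisfies (9). ∎

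If period $t$ is stored in layer $\zeta$, then (9) for $\zeta-1$ and the exploration rule give
$$\tfrac34\Delta(x_t)\le h_{\zeta-1}(x_t)+\epsilon_\zeta+V\le C2^\zeta x_t^\top\Lambda_\zeta^{-1}x_t+V, \tag{10}$$
with $\Lambda_\zeta$ taken before the update. If the period passes all layers, then $h_Z(x_t)=0$, so
$$\tfrac34\Delta(x_t)\le\epsilon_{Z+1}+V. \tag{11}$$

### 4.3 Summing over layers and periods

By Fact A.4, the terms $x_t^\top\Lambda_\zeta^{-1}x_t$ of one layer sum to at most $4d\ln T$. Periods with $|D_t|=1$ have no regret. In every other period $\hat\kappa_t\ge2/\pi$, so
$$\epsilon_{Z_t+1,t}+\mathbb EV\le2^{-Z_t}(\hat\kappa_t/2+3)\le6\cdot2^{-Z_t}\hat\kappa_t.$$
The sequence $Z_t$ is nondecreasing. Applying its definition at the last period with $Z_t=\zeta$ shows that $\sum_{t:Z_t=\zeta}\hat\kappa_t\le4^\zeta d\ln T$. Summing (10) and (11) now gives
$$\tfrac34\mathbb E[R_T]\le(4C+6)\sum_{\zeta\le Z_T}2^\zeta d\ln T\lesssim2^{Z_T}d\ln T .$$

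Finally, $\kappa_\gamma(D_t)\le\kappa_\gamma(K_t)$ by Lemma 5. Every $\zeta\ge1$ with $2^\zeta\ge\gamma_*$ therefore satisfies the inequality defining $Z_T$. Hence $2^{Z_T}\le2\gamma_*$, which proves Theorem 3. ∎

## 5 Conclusions

For $T\gtrsim d^4$, the parabolic dimension determines the minimax regret of every sequence of shapes up to a universal constant. The factors $\log N$ for finite sets and $d$ for unrestricted sets are two of its values.

The lower bound uses the adversary's freedom to change the affine map, so it does not characterize the regret on a single fixed action set. Shorter horizons and efficient implementations are also left open.

## A Useful tools

**Fact A.1** (van Handel, 2025, Theorem 1.1, strengthening Talagrand's comparison theorem). There is a universal constant $c_0\ge1$ with the following property. Let $X\in\mathbb R^d$ be centered, with $\Pr[|\langle v,X\rangle|>u]\le2e^{-u^2/2}$ for all unit $v$ and all $u\ge0$. Then $\mathbb E\phi(X)\le\mathbb E\phi(c_0g)$ for every convex $\phi:\mathbb R^d\to\mathbb R$.

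**Fact A.2** (Maurey, 1991; a consequence of the Prékopa–Leindler inequality). If measurable functions $H,f$ satisfy $H(u)-f(v)\le\|u-v\|^2/4$ for all $u,v$, then $\mathbb Ee^{H(g)}\,\mathbb Ee^{-f(g)}\le1$.

**Fact A.3** (see Vershynin, 2018, Chapters 5, 7 and 8). An $n\times d$ matrix with independent standard Gaussian entries has operator norm above $\sqrt n+\sqrt d+u$ with probability at most $e^{-u^2/2}$. For $W\subseteq B$, the variable $\sup_{x\in W}\langle x,g\rangle$ has variance at most 1. Its mean satisfies Dudley's bound $w(W)\lesssim\int_0^2\sqrt{\ln N(W,\epsilon)}\,d\epsilon$, where $N(W,\epsilon)$ is the packing number.

**Fact A.4** (Abbasi-Yadkori et al., 2011). If $y_1,\dots,y_T\in B$ and $U_t=I+\sum_{s<t}y_sy_s^\top$, then $\sum_ty_t^\top U_t^{-1}y_t\le2d\ln(1+T/d)$.

**Fact A.5** (Warren, 1968). A family of $M\ge s$ real polynomials of degree at most $k$ in $s$ variables realizes at most $(4ekM/s)^s$ sign patterns in $\{\pm1\}^M$.

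**Fact A.6** (Ball, Carlen and Lieb, 1994). For $q\ge2$,
$$\tfrac12\big(\|u+v\|_q^2+\|u-v\|_q^2\big)\le\|u\|_q^2+(q-1)\|v\|_q^2 .$$

## B Omitted proofs in Section 2

*Proof of Proposition 4.* We use $\kappa_\gamma\le d$ throughout. Lower bounds come from part 3 of Lemma 5 unless stated otherwise. For every admissible pair,
$$2\langle z(a),g\rangle-\ell(a)\le\big\langle z(a)/\|z(a)\|,\,g\big\rangle_+^2, \tag{12}$$
where the right side is read as zero if $z(a)=0$.

**(a)** Each $a\in K$ satisfies $\mathbb Ee^{\langle z(a),g\rangle-\ell(a)/2}\le1$. Jensen's inequality gives $\kappa_\gamma\le2\ln N$. Conversely, let $b=\min\{d,\lfloor\log_2N\rfloor\}$. An affine map sends $K$ onto $b^{-1/2}\{\pm1\}^b$, whose squared width is $2b/\pi$.

**(b)** An affine map on $K$ is a polynomial map $z(u)$ of degree at most $k$ in $u\in[-1,1]^s$. Let $W$ be the set of directions of its nonzero values. We bound the packing numbers of $W$ by the classical random-separation argument.

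Take $N$ points of $W$ at mutual distance at least $\epsilon\in(0,2]$. A Gaussian hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. By a union bound, some $M=\lceil(2\pi/\epsilon)\ln N\rceil+s$ hyperplanes avoid all the points and separate every pair. Fact A.5 then gives $N\le(4ekM/s)^s$.

With $x=N^{1/s}$, we have $M/s\le(2\pi/\epsilon)(1+\ln x)\le(4\pi/\epsilon)\sqrt x$. Hence
$$N\le(16\pi ek/\epsilon)^{2s}.$$
Fact A.3 and (12) now give $\kappa_\gamma\lesssim s\ln(k+1)$.

For the lower bound, write $u_l=\cos\varphi_l$. For $3^i\le k$, the function $\cos(3^i\varphi_l)$ is a Chebyshev polynomial in $u_l$ of degree at most $k$. Let the nonzero coordinates of $z$ be $b=\min\{d,s(1+\lfloor\log_3k\rfloor)\}$ of these functions, each divided by $\sqrt b$. Then $z(K)\subseteq B$.

The Riesz product $\prod(1+\operatorname{sgn}(g_{l,i})\cos(3^i\varphi_l))$ over the chosen indices is a probability density on the torus. Under it, $\cos(3^i\varphi_l)$ has mean $\operatorname{sgn}(g_{l,i})/2$. Both claims follow from the uniqueness of balanced ternary expansions. Thus
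$$\max_u\langle z(u),g\rangle\ge\frac1{2\sqrt b}\sum|g_{l,i}|,$$
and $w(z(K))^2\ge b/(2\pi)$.

**(c)** An affine function of $uv^\top$ is a quadratic polynomial in $2k$ variables, so the packing argument of (b) gives $\kappa_\gamma\lesssim k$. For the lower bound, map a matrix to the first $\min\{d,k\}$ entries of its first column. The image is a Euclidean unit ball of that dimension.

**(d)** Since $K$ lies in the Euclidean unit ball of $\mathbb R^m$,
$$\kappa_\gamma\ge\big(\mathbb E\|(g_1,\dots,g_m)\|_q\big)^2\ge\tfrac2\pi m^{2/q}.$$

For the upper bound, write an admissible pair as $z(a)=z_0+Ua$ and $\ell(a)=l-\langle\mu,a\rangle$. Its value is $\mathbb E\|\mu+2U^\top g\|_q-l$. Nonnegativity of $\ell$ gives $\|\mu\|_q\le l$. Averaging the constraints at $\pm e_i$ gives $\|Ue_i\|^2\le l$.

Each coordinate of $U^\top g$ is therefore Gaussian with variance at most $l$, so $\mathbb E\|U^\top g\|_q^2\le qm^{2/q}l$. By symmetry and Fact A.6,
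$$\mathbb E\|\mu+2U^\top g\|_q\le\big(l^2+4q^2m^{2/q}l\big)^{1/2}\le l+2q^2m^{2/q}.$$

**(e)** At the point $d^{-1/p}(1,\dots,1)$, the function $\sum_i|a_i|^p$ is smooth and its Hessian is a positive multiple of the identity. By Taylor's theorem, the projection of the cap onto $(1,\dots,1)^\perp$ lies between two concentric balls. The ratio of their radii tends to 1 as the cap shrinks. After rescaling into $B$, the projection has squared width $\gtrsim d-1$.

**(f)** The map $(a,h)\mapsto a$ gives $\kappa_\gamma\ge(\mathbb E\|g\|_\infty)^2\gtrsim\ln d$. Next take
$$\lambda=\min\big\{\sqrt\gamma,\ \sqrt{d/2}/\delta\big\},\qquad z(a,h)=\lambda a,\qquad\ell(a,h)=\lambda^2(\delta^2+h).$$
This pair is $\gamma$-admissible. Since $\mathbb E\|g\|\ge\sqrt{d/2}$, its value is at least
$$2\lambda\delta\sqrt{d/2}-\lambda^2\delta^2\gtrsim\min\{d,\delta\sqrt{d\gamma}\}.$$

For the upper bound, fix an admissible pair. Let $a_0$ minimize $\ell$ on the small ball, and put $l=\ell(a_0)$. Let $U$ be the linear part of $z$ in the first $d$ coordinates. The constraints at $(\pm e_i,1)$ give $\|Ue_i\|^2\le l+\gamma$. Hence
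$$|\langle z(a_0),g\rangle|=\sqrt l\,X_1,\qquad\|U^\top g\|=\sqrt{d(l+\gamma)}\,X_2,$$
for nonnegative variables $X_1,X_2$ with second moments at most 1. Since $\delta\sqrt d\le1$, every $a$ in the small ball satisfies
$$
\begin{aligned}
2\langle z(a),g\rangle-\ell(a)&\le2\sqrt l\,X_1+4\delta\|U^\top g\|-l\\
&\le(X_1+2X_2)^2+4\delta\sqrt{d\gamma}\,X_2 .
\end{aligned}
$$
The last expression is nonnegative and has mean at most $9+4\delta\sqrt{d\gamma}$. By (12), the other $2d$ points contribute at most the maximum of $2d$ squared standard Gaussians, whose mean is $O(\ln d)$. Adding the two bounds completes the proof. ∎
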